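\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm}
\usepackage{braket}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand*{\eye}{{\mathbbm{1}}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Drec}{D^{\infty}_{\mathrm{rec}}}

\allowdisplaybreaks[2]

\begin{document}

\title{Optimal recovery of many copies of a quantum state:\\
a single-copy formula and the second-order term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every finite-dimensional state $\rho^{ABR}$, we express the regularized
relative entropy of recovery as a minimum over analytic functions whose values
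are operators on a single copy. An optimal function gives the second-order
expansion, with remainder $O(\log n)$, for testing $n$ copies of $\rho^{ABR}$
against all states recovered from $B^n$. It also gives a one-parameter family of
single-copy recovery maps whose tensor powers are optimal for this test to the
same accuracy. For states of full rank, we find an explicit necessary and
sufficient condition for the regularized quantity to equal the conditional mutual
information. The condition fails for almost every state if all three dimensions
are at least two. For such states, a variant of deconstruction that may permute
copies of $R$, and has no separate disturbance condition, costs strictly less
than the conditional mutual information.
\end{abstract}

Berta \emph{et al} \cite{bbmw} showed that the conditional mutual information
$I(A;R|B)_\rho$ is the smallest rate of noise on $AB$ that decouples $A$
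(conditional erasure) or makes $A$ recoverable from $B$ (deconstruction), while
the state of $BR$ is nearly undisturbed. In a comment on that work, Sharma
\cite{sharma} observed that the rate is achieved with the trivial recovery map,
which appends a fixed state. He added that optimal recovery maps are poorly
understood, and that they could affect the rate only in a modified problem.

We take up the question of optimal recovery: starting from
$(\rho^{BR})^{\otimes n}$, how close to $(\rho^{ABR})^{\otimes n}$ can a map on
$B^n$ come? The following is known.
\begin{itemize}
\item The fidelity of recovery \cite{sw} is at least $e^{-I(A;R|B)}$ \cite{fr}.
It is multiplicative \cite{bt}, so for the fidelity one copy settles the question.
\item The relative entropy of recovery is not additive \cite{bbh}, and it can
exceed $I(A;R|B)$ \cite{ff}. Its regularization is at most $I(A;R|B)$
\cite{bhos}, and can be smaller even for classical states \cite{sr}. Further
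bounds come from the rotated Petz maps \cite{wilde,jrsww,sbt,raw}.
\item The regularization is the Stein exponent for testing $\rho^{\otimes n}$
against all recovered states \cite{cooney}, by the generalized quantum Stein's
lemma \cite{hy,lami}. It is also an achievable noise rate for a catalytic form of
deconstruction \cite{bm}.
\item Fang, Fawzi, and Fawzi \cite{fff} approximate regularized quantities of this
type by convex programs on a growing number of copies. Beigi, Rubboli, and
Tomamichel \cite{brt} give a single-copy criterion for the regularization to be
unnecessary.
\end{itemize}
To our knowledge, neither a single-copy formula nor a second-order expansion was
known for general states.

We provide both for all finite-dimensional states (Theorems \ref{thm:formula} and
\ref{thm:second}). The formula involves one copy of $\rho$, though its variable is
an analytic function, so it is not a closed form in general. The conditional
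mutual information is the value of the objective at one feasible point, which
comes from the rotated Petz maps. For states of full rank, Theorem
\ref{thm:petz} says exactly when this point is optimal. Theorem \ref{thm:decon}
then gives a modified deconstruction problem whose rate is set by the optimal
recovery maps.

Several ideas are borrowed. Analytic functions on a strip were brought to recovery
problems in \cite{wilde,jrsww,sbt}. Pairing an extremal analytic function with a
dual one is classical in complex interpolation and complex geometry
\cite{ccrsw,lempert}. The multiplicativity in Lemma \ref{lem:tensor}(a) is the
kind of hypothesis used in \cite{fff}, and Lemma \ref{lem:tensor}(b) is an
elementary version of the de Finetti reduction in \cite{fr}. When the recovered
state does not vary along the boundary of the strip, our optimality condition
reduces to the criterion of \cite{brt}. The two new steps are that this condition
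can always be met once the recovered state is allowed to vary, and that it then
implies a conservation law, from which a central limit theorem follows.

All systems are finite-dimensional, $|A|$ is the dimension of $A$, and logarithms
are natural. We write $\rho=\rho^{ABR}$, let $P$ be the projector onto its
support, and restrict $R$ to the support of $\rho^R$. Powers and logarithms of
positive operators are taken on their supports. $D(\cdot\|\cdot)$ is the relative
entropy, $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$ are the operator,
Hilbert--Schmidt, and trace norms, $\langle X,Y\rangle=\tr X^\dag Y$, and
$U\cdot X=UXU^\dag$. $\Phi$ is the standard normal distribution function. The set
of recovered states is
\begin{equation}
\cS_n\equiv\Big\{\cR^{B^n\to A^nB^n}\big[(\rho^{BR})^{\otimes n}\big]\Big\},
\end{equation}
where $\cR$ ranges over the completely positive and trace preserving (cptp) maps.
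It is compact and convex, and $\cS\equiv\cS_1$ contains the full-rank state
$\sigma_0\equiv\eye^{AB}\otimes\rho^R/(|A||B|)$. For $W\geqslant0$, put
$h(W)\equiv\max_{\sigma\in\cS}\tr\sigma W$. Finally,
$\Sigma\equiv\{z:|\re z|<1\}$ and $\Sigma_+\equiv\{z:0<\re z<1\}$. A bounded
analytic function on a strip has boundary values almost everywhere (a.e.), and
expressions such as $g(\pm1+it)$ refer to them.

\begin{definition}[Regularized relative entropy of recovery]
Let
\begin{equation}
D_n\equiv\min_{\sigma\in\cS_n}D(\rho^{\otimes n}\|\sigma)
\qquad\mbox{and}\qquad
\Drec\equiv\lim_{n\to\infty}\frac{D_n}{n}.
\end{equation}
\end{definition}

\begin{theorem}[Brand\~ao \emph{et al}, 2015 \cite{bhos}]
$\Drec\leqslant I(A;R|B)_\rho$.
\end{theorem}

\begin{definition}[Paths]
\label{def:path}
A {\bf path} is a bounded analytic function $g$ on $\Sigma$, with values in the
operators on $ABR$, such that $g(0)=P$ and $g(it)^\dag g(it)=P$ for all real $t$.
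Its {\bf value} is
\begin{equation}
d(g)\equiv\tr\rho\,\big[\log\rho-2g'(0)\big].
\end{equation}
The path is {\bf recoverable} if there are cptp maps $\cR_t^{B\to AB}$ with
\begin{equation}
\label{eq:primal}
g(1+it)\,g(1+it)^\dag\leqslant\tau_t\equiv\cR_t(\rho^{BR})\qquad\mbox{for a.e. }t.
\end{equation}
It is a {\bf witness} if
\begin{equation}
\label{eq:dual}
h(W_t)\leqslant1\quad\mbox{for a.e. }t,\qquad\mbox{where}\quad
W_t\equiv g(-1+it)\,\rho\,g(-1+it)^\dag .
\end{equation}
It is {\bf extremal} if it is both recoverable and a witness.
\end{definition}

By analytic continuation, every path satisfies $g(z)=g(z)P$ and
\begin{equation}
\label{eq:reflect}
g(-\bar z)^\dag g(z)=P,\qquad z\in\Sigma .
\end{equation}
Differentiating at $0$ shows that $Pg'(0)$ is Hermitian, so $d(g)$ is real.

For example, if $\rho$ has full rank, then the \emph{Petz path}
\begin{equation}
\label{eq:petzpath}
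g_{\mathrm P}(z)\equiv(\rho^{AB})^{z/2}(\rho^B)^{-z/2}(\rho^{BR})^{z/2}
\end{equation}
satisfies \eqref{eq:primal} with equality, the $\cR_t$ being the rotated Petz
maps, and $d(g_{\mathrm P})=I(A;R|B)_\rho$.

Our first result removes the regularization.

\begin{theorem}
\label{thm:formula}
Every state $\rho^{ABR}$ has an extremal path, and
\begin{equation}
\label{eq:formula}
\Drec=\min_{g\ \mathrm{recoverable}}d(g)=\max_{g\ \mathrm{witness}}d(g).
\end{equation}
Moreover, for every $n$,
\begin{equation}
\label{eq:finite}
n\Drec\leqslant D_n\leqslant n\Drec+|A|^2|B|^4\log(n+1)+1 .
\end{equation}
\end{theorem}

The proof needs three lemmas. Let $\bar\tau_n\in\cS_n$ be the average of
$\tau^{\otimes n}$ over the uniform distribution on the convex set $\cS$, and let
$c_n\equiv e\,(n+1)^{|A|^2|B|^4}$.

\begin{lemma}
\label{lem:tensor}
{\rm(a)} If $W\geqslant0$ and $\sigma\in\cS_n$, then
$\tr\sigma W^{\otimes n}\leqslant h(W)^n$.
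{\rm(b)} If $\tau\in\cS$, then $\tau^{\otimes n}\leqslant c_n\bar\tau_n$. In
particular, $\bar\tau_n>0$.
\end{lemma}
\begin{proof}
(a) Let $B'$ be a copy of $B$, let $T_{B'}$ be the partial transpose, and put
\begin{equation}
\Omega(W)\equiv\tr_R\big[W^{ABR}(\rho^{B'R})^{T_{B'}}\big].
\end{equation}
For an operator $F:B\to AB$ and $\ket{F}=\sum_bF\ket{b}\otimes\ket{b}^{B'}$, we
have $\bra{F}\Omega(W)\ket{F}=\tr W(F\cdot\rho^{BR})$. Hence
$\Omega(W)\geqslant0$. Summing over Kraus operators and using semidefinite
programming duality, we get
\begin{equation}
\label{eq:sdp}
\begin{split}
h(W)&=\max\big\{\tr\Omega(W)Q:\ Q\geqslant0,\ \tr_{AB}Q=\eye^{B'}\big\}\\
&=\min\big\{\tr Y:\ \Omega(W)\leqslant\eye^{AB}\otimes Y^{B'}\big\}.
\end{split}
\end{equation}
For $n$ copies and the operator $W^{\otimes n}$, $\Omega(W)$ is replaced by
$\Omega(W)^{\otimes n}$. If $Y$ is optimal in \eqref{eq:sdp}, then
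$\Omega(W)^{\otimes n}\leqslant\eye\otimes Y^{\otimes n}$, which proves (a).

(b) The set $\cS$ is an affine image of the set of cptp maps from $B$ to $AB$, so
its dimension is at most $|A|^2|B|^4$. The subset $(n\tau+\cS)/(n+1)$ has relative
volume $(n+1)^{-\dim\cS}$. Each $\sigma$ in this subset satisfies
$\sigma^{\otimes n}\geqslant(1+1/n)^{-n}\tau^{\otimes n}\geqslant\tau^{\otimes n}/e$.
\end{proof}

We use the following standard facts. They pass from the disc to a strip by a
conformal map.
\begin{itemize}
\item[(F1)] A bounded analytic function is the Poisson integral of its boundary
values, and so obeys the maximum principle. If it is scalar and not identically
zero, then its boundary values are nonzero a.e.\ \cite{garnett}.
\item[(F2)] If uniformly bounded analytic functions converge locally uniformly,
then their boundary values converge weak-$*$, since the Poisson kernels span a
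dense subspace of $L^1$. Hence, if their values on one boundary line lie a.e.\ in
a fixed closed convex set of matrices, then so do those of the limit.
\item[(F3)] (Wiener--Masani \cite{wm}.) Let $w$ be a measurable matrix function on
$\partial\Sigma$ with $c\eye\leqslant w\leqslant C\eye$, $c>0$. Then
$w=\Gamma\Gamma^\dag$ a.e., where $\Gamma$ and $\Gamma^{-1}$ are bounded and
analytic on $\Sigma$. The factor $\Gamma$ is unique up to right multiplication by
a constant unitary.
\end{itemize}
Let $\nu(t)\equiv\frac{\pi}{2}(\cosh\pi t+1)^{-1}$.

\begin{lemma}
\label{lem:factor}
Let $t\mapsto Q_t$ be measurable with $c\eye\leqslant Q_t\leqslant C\eye$, $c>0$.
There is a function $\Gamma$, bounded and analytic on $\Sigma$ together with its
inverse, such that $\Gamma(0)=\eye$, $\Gamma(it)$ is unitary for real $t$, and
$\Gamma(1+it)\Gamma(1+it)^\dag=Q_t$ a.e. It satisfies
\begin{equation}
\label{eq:loglower}
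2\Gamma'(0)\geqslant\int\nu(t)\,(\eye-Q_t^{-1})\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Apply (F3) to $w(\pm1+it)=Q_t^{\pm1}$. The function
$[\Gamma(-\bar z)^\dag]^{-1}$ is another factor of $w$, so it equals
$\Gamma(z)U$ for a constant unitary $U$. On the imaginary axis this reads
$\Gamma^\dag\Gamma=U^{-1}$. A positive unitary is the identity, so $\Gamma(it)$
is unitary. Multiplying on the right by $\Gamma(0)^{-1}$, we arrange
$\Gamma(0)=\eye$, and then $\Gamma'(0)$ is Hermitian.

For a unit vector $\xi$, put $f(z)=\Gamma(z)^{-1}\xi$. Then $\|f(it)\|=1$ and
$\|f(1+it)\|^2=\langle\xi,Q_t^{-1}\xi\rangle$. The Poisson formula on $\Sigma_+$
and the convexity of $\|\cdot\|^2$ give, for $0<x<1$,
\begin{equation}
\|f(x)\|^2-1\leqslant\int\frac{\sin\pi x}{2(\cosh\pi t+\cos\pi x)}
\Big[\langle\xi,Q_t^{-1}\xi\rangle-1\Big]dt .
\end{equation}
Divide by $x$ and let $x\to0$. The left side tends to
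$-2\langle\xi,\Gamma'(0)\xi\rangle$ and the kernel tends to $\nu(t)$, so dominated
convergence gives \eqref{eq:loglower}.
\end{proof}

Let $\cG$ be the set of analytic operator functions $G$ on $\Sigma$ such that $G$
is bounded on $\Sigma_+$, $G(0)=\eye$, $G(it)$ is unitary for real $t$, and $G$
satisfies \eqref{eq:primal}. It contains $\sigma_0^{z/2}$. Every $G\in\cG$ obeys
$G(-\bar z)^\dag G(z)=\eye$ and is therefore invertible on $\Sigma$. By (F1)
applied to $\det G$, the operator $G(1+it)$ is invertible a.e.

\begin{lemma}
\label{lem:exist}
Let $\omega$ be any full-rank state on $ABR$. The maximum of $\tr\omega G'(0)$
over $\cG$ is attained by a function that is bounded on all of $\Sigma$. Every
maximizer $G$ satisfies
\begin{equation}
\label{eq:kkt}
h\Big(\big[G(1+it)^{-1}\big]^\dag\,\omega\,G(1+it)^{-1}\Big)\leqslant1
\qquad\mbox{for a.e. }t.
\end{equation}
\end{lemma}
\begin{proof}
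\emph{A maximizer exists.} Let $G\in\cG$. The maximum principle gives
$\|G\|\leqslant1$ on $\Sigma_+$, so the Hermitian operator $G'(0)$ is negative
semidefinite. The function $\varphi=-\log|\det G|$ is harmonic on $\Sigma$, zero
on the imaginary axis, and nonnegative on $\Sigma_+$. The coordinate
$re^{i\vartheta}=i\tan(\pi z/4)$ maps $\Sigma$ onto the unit disc and $\Sigma_+$
onto its upper half. In this coordinate,
\begin{equation}
\varphi=\sum_{m\geqslant1}\gamma_mr^m\sin m\vartheta,\qquad
\gamma_mr^m=\frac2\pi\int_0^\pi\varphi\,\sin m\vartheta\,d\vartheta,\qquad
\gamma_1=-\frac4\pi\tr G'(0).
\end{equation}
Since $|\sin m\vartheta|\leqslant m\sin\vartheta$ on $[0,\pi]$, letting $r\to1$
gives $|\gamma_m|\leqslant m\gamma_1$.

Along a maximizing sequence, $\gamma_1$ is bounded because $\omega>0$. Hence
$\varphi$ is bounded on compact sets, uniformly along the sequence. For
$z\in\Sigma_+$, all singular values of $G(z)$ are at most $1$, so
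$\|G(-\bar z)\|=\|G(z)^{-1}\|\leqslant e^{\varphi(z)}$. The sequence is thus
locally bounded on $\Sigma$, and a subsequence converges locally uniformly. The
set
\begin{equation}
\label{eq:convexset}
\{X:\ XX^\dag\leqslant\tau\mbox{ for some }\tau\in\cS\}
\end{equation}
is closed, and it is convex because $X\mapsto XX^\dag$ is operator convex. By (F2)
on $\Sigma_+$, the limit belongs to $\cG$, and it is a maximizer.

\emph{Every maximizer $G$ satisfies \eqref{eq:kkt}.} Fix $\sigma\in\cS$ and put
$Y_t=G(1+it)^{-1}\cdot\sigma$. Let $E\subset\mathbb R$ be a measurable set on
which $Y_t$ is bounded. For $0<\delta<1$, let $Q_t=(1-\delta)\eye+\delta Y_t$ on
$E$ and $Q_t=\eye$ elsewhere, and take $\Gamma$ from Lemma \ref{lem:factor}. At
$1+it$, the operator $(G\Gamma)(G\Gamma)^\dag$ equals
$(1-\delta)GG^\dag+\delta\sigma$ if $t\in E$, and $GG^\dag$ otherwise. Since $\cS$
is convex, $G\Gamma\in\cG$. Since $(G\Gamma)'(0)=G'(0)+\Gamma'(0)$, maximality and
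\eqref{eq:loglower} give
\begin{equation}
0\geqslant2\tr\omega\Gamma'(0)\geqslant
\delta\int_E\nu(t)\,(\tr\omega Y_t-1)\,dt-O(\delta^2).
\end{equation}
Let $\delta\to0$. As $E$ is arbitrary, $\tr\omega Y_t\leqslant1$ a.e. Letting
$\sigma$ run through a countable dense subset of $\cS$ proves \eqref{eq:kkt}.

\emph{Some maximizer is bounded.} Let $G$ be a maximizer. Since $\sigma_0$ and
$\omega$ have full rank, \eqref{eq:kkt} shows that $G(1+it)^{-1}$ is essentially
bounded. So Lemma \ref{lem:factor} applies to $Q_t=G(1+it)G(1+it)^\dag$, and gives
a bounded $\Gamma\in\cG$. The function $U=\Gamma^{-1}G$ is bounded on $\Sigma_+$,
has unitary boundary values there, and satisfies $U(0)=\eye$. Hence
$\|U\|\leqslant1$ on $\Sigma_+$ and $U'(0)\leqslant0$. It follows that
$G'(0)=\Gamma'(0)+U'(0)\leqslant\Gamma'(0)$, so $\Gamma$ is a maximizer too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
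We first construct an extremal path. Keeping $\cS$ fixed, let $G_m$ be a bounded
maximizer from Lemma \ref{lem:exist} for $\omega=(1-1/m)\rho+\sigma_0/m$, where
$m\geqslant2$. Then $g_m=G_mP$ is a recoverable path. Since
$G_m(-1+it)=[G_m(1+it)^{-1}]^\dag$, \eqref{eq:kkt} gives
\begin{equation}
h\big(g_m(-1+it)\cdot\rho\big)\leqslant(1-1/m)^{-1}\qquad\mbox{a.e.}
\end{equation}
As $\sigma_0>0$ and $g_m=g_mP$, this bounds $\|g_m(-1+it)\|$ independently of $m$.
Also $\|g_m(1+it)\|\leqslant1$. So the $g_m$ are uniformly bounded on $\Sigma$,
and a subsequence converges locally uniformly to a path $g$. Apply (F2) to the set
\eqref{eq:convexset} and to the closed convex sets
$\{X:h(X\cdot\rho)\leqslant1+\delta\}$, $\delta>0$. It shows that $g$ is extremal.

For the two bounds we use one observation. Let $f$ be a bounded analytic function
on $\Sigma$ with $f(0)=1$ and $|f|\leqslant1$ a.e.\ on the lines $\re z=0$ and
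$\re z=1$. Then $|f|\leqslant1$ on $\Sigma_+$, and so $\re f'(0)\leqslant0$.

Let $g$ be recoverable, and take
\begin{equation}
f(z)=\tr\Big[\rho^{\otimes n}\,(c_n\bar\tau_n)^{-z/2}\,g(z)^{\otimes n}\Big].
\end{equation}
The operator that multiplies $\rho^{\otimes n}$ is a contraction on $\re z=0$. It
is a contraction on $\re z=1$ by \eqref{eq:primal} and Lemma \ref{lem:tensor}(b).
The inequality $\re f'(0)\leqslant0$ then reads
\begin{equation}
\label{eq:upper}
D(\rho^{\otimes n}\|\bar\tau_n)\leqslant n\,d(g)+\log c_n .
\end{equation}

Now let $g$ be a witness, let $\sigma\in\cS_n$ satisfy
$D(\rho^{\otimes n}\|\sigma)<\infty$, and take
\begin{equation}
f(z)=\tr\Big[\rho^{\otimes n}\,\sigma^{z/2}\,g(-z)^{\otimes n}\Big].
\end{equation}
Again $f(0)=1$ and $|f(it)|\leqslant1$. By the Cauchy--Schwarz inequality,
\eqref{eq:dual}, and Lemma \ref{lem:tensor}(a), we have
$|f(1+it)|^2\leqslant\tr\sigma W_{-t}^{\otimes n}\leqslant1$. This time
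$\re f'(0)\leqslant0$ reads
\begin{equation}
\label{eq:lower}
D(\rho^{\otimes n}\|\sigma)\geqslant n\,d(g).
\end{equation}
So recoverable paths bound $\Drec$ from above and witnesses bound it from below.
An extremal path does both, which proves \eqref{eq:formula} and \eqref{eq:finite}.
\end{proof}

An extremal path also determines the second-order term. For $0<\varepsilon<1$, the
smallest probability of mistaking a recovered state for the original is
\begin{equation}
\beta_n(\varepsilon)\equiv\min\Big\{\max_{\sigma\in\cS_n}\tr T\sigma:\
0\leqslant T\leqslant\eye,\ \tr T\rho^{\otimes n}\geqslant1-\varepsilon\Big\}.
\end{equation}
The expansion below has the same form as the one for a single i.i.d.\ alternative
\cite{li,th}.

\begin{theorem}
\label{thm:second}
Let $g$ be an extremal path for any state $\rho^{ABR}$, and put
\begin{equation}
V\equiv\Big\|\big[\log\rho-2g'(0)-\Drec\big]\rho^{1/2}\Big\|_2^2 .
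\end{equation}
For every fixed $\varepsilon\in(0,1)$,
\begin{equation}
\label{eq:second}
-\log\beta_n(\varepsilon)=n\Drec+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(\log n).
\end{equation}
The same expansion holds if the maximum over $\cS_n$ is replaced by the supremum
over the states $\tau_t^{\otimes n}$, $t\in\mathbb R$, with $\tau_t$ as in
\eqref{eq:primal}.
\end{theorem}
\begin{proof}
Write $D=\Drec=d(g)$. It suffices to construct a test that works against all of
$\cS_n$, and to prove the converse against the states $\tau_t^{\otimes n}$.
Constants $C$ do not depend on $n$ and may change from line to line.

\emph{Step 1: a conservation law.} Define
\begin{equation}
u(z)\equiv e^{zD/2}g(z)\rho^{(1-z)/2},\qquad
\kappa(z,w)\equiv\langle u(-\bar z),u(w)\rangle .
\end{equation}
The function $\kappa$ is bounded and analytic on $\Sigma\times\Sigma$, and
$\kappa(z,z)=1$ by \eqref{eq:reflect}. Fix a real $s$. For a.e.\ $z=1+it$, the
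Cauchy--Schwarz inequality, \eqref{eq:primal}, and \eqref{eq:dual} give
\begin{equation}
\begin{split}
|\kappa(z,z+is)|^2&=\big|\tr\rho^{1-is/2}\,g(-1+it)^\dag g(1+it+is)\big|^2\\
&\leqslant\big\|\rho^{1/2}g(-1+it)^\dag g(1+it+is)\big\|_2^2
\leqslant\tr W_t\tau_{t+s}\leqslant1 .
\end{split}
\end{equation}
The same bound holds on $\re z=-1$, because
$\kappa(z,w)=\overline{\kappa(-\bar w,-\bar z)}$. By the maximum principle,
\begin{equation}
\label{eq:kappabound}
|\kappa(z,z+is)|\leqslant1,\qquad z\in\Sigma,\ s\in\mathbb R .
\end{equation}
Equality holds at $s=0$. Differentiating in $s$ there shows that
$(\partial_w\kappa)(z,z)$ is real for every $z\in\Sigma$. Being analytic, it is
constant. Its value at $0$ is $\langle u(0),u'(0)\rangle=[D-d(g)]/2=0$, so
\begin{equation}
\label{eq:conserve}
(\partial_w\kappa)(z,z)=0,\qquad z\in\Sigma .
\end{equation}
Taylor's formula now gives
\begin{equation}
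\label{eq:taylor}
\kappa(z,w)=1+(w-z)^2a(z,w),
\end{equation}
where $a$ is analytic on $\Sigma\times\Sigma$. By Cauchy's estimates, $a$ is
bounded for $|\re z|,|\re w|\leqslant1/2$. From \eqref{eq:kappabound} we get
$\re a(z,z)\geqslant0$. Applying $\partial_z\partial_w$ to \eqref{eq:taylor} gives
$a(it,it)=\|u'(it)\|_2^2/2$, and in particular $a(0,0)=V/8$.

\emph{Step 2: the case $V=0$.} The nonnegative harmonic function $\re a(z,z)$
vanishes at $0$, hence everywhere. So $u$ is constant, and
$g(z)=e^{-zD/2}\rho^{z/2}$. Now \eqref{eq:primal} says
$e^{-D}\rho\leqslant\tau_t$, so every allowed test has
$\tr T\tau_t^{\otimes n}\geqslant(1-\varepsilon)e^{-nD}$. Also, \eqref{eq:dual}
says $h(P)\leqslant e^{-D}$, so the test $P^{\otimes n}$ gives
$\beta_n(\varepsilon)\leqslant e^{-nD}$. This proves the theorem for $V=0$.

\emph{Step 3: a splitting of $(\rho^{\otimes n})^{1/2}$.} From now on $V>0$. By
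\eqref{eq:taylor}, there is an $r\in(0,1/4)$ such that for $|z|,|w|\leqslant2r$,
\begin{equation}
\label{eq:local}
\log\kappa(z,w)=(w-z)^2\Big[\frac V8+\eta(z,w)\Big],\qquad
|\eta(z,w)|\leqslant\min\Big\{C(|z|+|w|),\frac{V}{16}\Big\}.
\end{equation}
Let $b=r^{-2}\log n$, let $\lambda$ be real, and put
$k(z)=e^{bz^2+\lambda z/2}/z$. For $0<\theta\leqslant1$, define
\begin{equation}
x\equiv-\frac1{2\pi i}\int_{\re z=-\theta}k(z)\,u(z)^{\otimes n}dz,\qquad
y\equiv\frac1{2\pi i}\int_{\re z=\theta}k(z)\,u(z)^{\otimes n}dz,
\end{equation}
with both lines oriented upwards. By Cauchy's theorem, and by dominated
convergence at $\theta=1$, these operators do not depend on $\theta$. The residue
at $0$ gives
\begin{equation}
x+y=\psi\equiv(\rho^{\otimes n})^{1/2}.
\end{equation}

Take $\theta=1$, and note that
$\frac1{2\pi}\int|k(\pm1+it)|\,dt\leqslant e^{b\pm\lambda/2}$. Since
$u(1+it)u(1+it)^\dag\leqslant e^D\tau_t$, the triangle inequality gives, for every
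$T\geqslant0$,
\begin{equation}
\label{eq:ybound}
\|T^{1/2}y\|_2^2\leqslant e^{nD+\lambda+2b}\,\sup_t\tr T\tau_t^{\otimes n}.
\end{equation}
On the other line we can write $x=K\psi$, where
\begin{equation}
K\equiv-\frac1{2\pi i}\int_{\re z=-1}k(z)
\big[e^{zD/2}g(z)\rho^{-z/2}\big]^{\otimes n}dz .
\end{equation}
At $z=-1+it$, the operator $X$ in square brackets satisfies $XX^\dag=e^{-D}W_t$.
Hence the triangle inequality, \eqref{eq:dual}, and Lemma \ref{lem:tensor}(a) give
\begin{equation}
\label{eq:Kbound}
\tr\sigma KK^\dag=\|\sigma^{1/2}K\|_2^2\leqslant e^{-nD-\lambda+2b},
\qquad\sigma\in\cS_n .
\end{equation}

\emph{Step 4: a central limit theorem.} Put $p_\lambda=\Phi(-\lambda/\sqrt{nV})$.
We claim that for each fixed $\Lambda$, uniformly in
$|\lambda|\leqslant\Lambda\sqrt n$,
\begin{equation}
\label{eq:clt}
\langle\psi,x\rangle=p_\lambda+O\Big(\frac{\log n}{\sqrt n}\Big),\qquad
\|x\|_2^2=p_\lambda+O\Big(\frac{\log n}{\sqrt n}\Big).
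\end{equation}
Take $\theta=n^{-1/2}$, and write $z=\theta+is$ and $w=-\theta+it$. Then
\begin{equation}
\label{eq:integrals}
\langle\psi,x\rangle=-\frac1{2\pi}\int k(w)\,\kappa(0,w)^n\,dt,\qquad
\|x\|_2^2=\frac1{4\pi^2}\iint\overline{k(-\bar z)}\,k(w)\,\kappa(z,w)^n\,ds\,dt .
\end{equation}

Let $Z$ be a normal random variable with mean $0$ and variance $nV$. Suppose first
that we replace $\kappa^n$ in \eqref{eq:integrals} by
\begin{equation}
\kappa_{\mathrm G}(z,w)\equiv e^{nV(w-z)^2/8}=\mathbb E\,e^{(z-w)Z/2}.
\end{equation}
The two integrals become $\mathbb E\,F(Z)$ and $\mathbb E\,F(Z)^2$, where
\begin{equation}
F(\xi)=-\frac1{2\pi}\int k(w)\,e^{-w\xi/2}\,dt
=\Phi\Big(\frac{\xi-\lambda}{\sqrt{8b}}\Big).
\end{equation}
Both $F$ and $F^2$ differ from the indicator of $\{\xi>\lambda\}$ by $O(\sqrt b)$
in $L^1$, and the density of $Z$ is $O(n^{-1/2})$. So both expectations equal
$p_\lambda+O(\sqrt{b/n})$.

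It remains to bound the error of this replacement. Since $b\theta^2$ and
$\lambda\theta$ are bounded,
\begin{equation}
\label{eq:kbound}
|k(-\theta+it)|\leqslant\frac{Ce^{-bt^2}}{\theta+|t|}.
\end{equation}
By \eqref{eq:taylor},
$\|u(-\theta+it)\|_2^2=\kappa(\theta+it,-\theta+it)\leqslant1+C/n$ for all $t$.
Hence $|\kappa^n|\leqslant C$ throughout \eqref{eq:integrals}, and also
$|\kappa_{\mathrm G}|\leqslant C$. The region where $|s|>r$ or $|t|>r$ therefore
contributes at most $Ce^{-br^2}\log n=C(\log n)/n$ to the error.

For $|s|,|t|\leqslant r$ we use \eqref{eq:local}, together with
$w-z=-2\theta+i(t-s)$ and $|e^\zeta-1|\leqslant|\zeta|e^{|\zeta|}$. This gives
\begin{equation}
\begin{split}
|\kappa(z,w)^n-\kappa_{\mathrm G}(z,w)|
&\leqslant C(\theta+|s|+|t|)\,\big[1+n(t-s)^2\big]\,e^{-nV(t-s)^2/16}\\
&\leqslant C(\theta+|s|+|t|)\,e^{-nV(t-s)^2/32}.
\end{split}
\end{equation}
By \eqref{eq:kbound}, the resulting error in $\|x\|_2^2$ is at most
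\begin{equation}
C\int_{-r}^r\int_{-r}^r\Big(\frac1{\theta+|s|}+\frac1{\theta+|t|}\Big)
e^{-nV(t-s)^2/32}\,ds\,dt=O\Big(\frac{\log n}{\sqrt n}\Big).
\end{equation}
In the same way,
$|\kappa(0,w)^n-\kappa_{\mathrm G}(0,w)|\leqslant C(\theta+|t|)e^{-nVt^2/32}$ for
$|t|\leqslant r$, and the resulting error in $\langle\psi,x\rangle$ is
$O(n^{-1/2})$. This proves \eqref{eq:clt}.

\emph{Step 5: the two bounds.} Let
$\lambda_\pm=\sqrt{nV}\,\Phi^{-1}(\varepsilon)\pm C_1\log n$, where $C_1$ is a
large constant. For large $n$, both values are covered by \eqref{eq:clt} with
$\Lambda=\sqrt V|\Phi^{-1}(\varepsilon)|+1$. The constants in \eqref{eq:clt} thus
do not depend on $C_1$.

For the converse, take $\lambda=\lambda_+$. If $C_1$ and $n$ are large, then
\eqref{eq:clt} gives $\|x\|_2\leqslant\sqrt{1-\varepsilon}-n^{-1/2}$. Every
allowed test satisfies
\begin{equation}
\sqrt{1-\varepsilon}\leqslant\|T^{1/2}\psi\|_2\leqslant\|x\|_2+\|T^{1/2}y\|_2 .
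\end{equation}
Hence \eqref{eq:ybound} gives
$\sup_t\tr T\tau_t^{\otimes n}\geqslant n^{-1}e^{-nD-\lambda_+-2b}$.

For the direct part, take $\lambda=\lambda_-$, and let $T$ be the spectral
projector of $KK^\dag$ for the eigenvalues that are at least $1/n$. Then
$T\leqslant nKK^\dag$, so \eqref{eq:Kbound} gives
$\tr T\sigma\leqslant n\,e^{-nD-\lambda_-+2b}$ for all $\sigma\in\cS_n$. Moreover,
$\|(\eye-T)x\|_2\leqslant\|(\eye-T)K\|\leqslant n^{-1/2}$, and so
$|\langle\psi,x\rangle|\leqslant\|T\psi\|_2\|x\|_2+n^{-1/2}$. By \eqref{eq:clt},
\begin{equation}
\tr T\rho^{\otimes n}=\|T\psi\|_2^2\geqslant
\frac{\big(|\langle\psi,x\rangle|-n^{-1/2}\big)^2}{\|x\|_2^2}
\geqslant p_{\lambda_-}-\frac{C\log n}{\sqrt n}\geqslant1-\varepsilon
\end{equation}
if $C_1$ and $n$ are large. Since $b=O(\log n)$, the two bounds give
\eqref{eq:second}.
\end{proof}

We next decide when the Petz path is optimal. For $\rho$ of full rank and real
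$t$, put $\zeta=(1+it)/2$ and
\begin{equation}
J_t^{ABR}\equiv(\rho^{BR})^{-\bar\zeta}\,\rho^{ABR}\,(\rho^{BR})^{-\zeta},\qquad
j_t^{AB}\equiv(\rho^{B})^{-\bar\zeta}\,\rho^{AB}\,(\rho^{B})^{-\zeta}.
\end{equation}
For a classical state these are the conditional distributions $p(a|b,r)$ and
$p(a|b)$.

\begin{theorem}
\label{thm:petz}
Let $\rho^{ABR}$ have full rank, and let $B'$ be a copy of $B$. Then
$\Drec=I(A;R|B)_\rho$ if and only if
\begin{equation}
\label{eq:criterion}
\tr_R\big[J_t^{ABR}\rho^{B'R}\big]=j_t^{AB}\otimes\rho^{B'}
\qquad\mbox{for all real }t.
\end{equation}
If in addition $\rho^{BR}$ has operator Schmidt rank $|R|^2$, then equality holds
only when $I(A;R|B)_\rho=0$. Whenever $|A|,|B|,|R|\geqslant2$, we have
$\Drec<I(A;R|B)_\rho$ for Lebesgue-almost every state.
\end{theorem}
\begin{proof}
If $g_{\mathrm P}$ is a witness, then equality holds by Theorem
\ref{thm:formula}. Conversely, suppose that equality holds. The bounded maximizer
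in Lemma \ref{lem:exist} for $\omega=\rho$ is an extremal path, so its value is
$\Drec=d(g_{\mathrm P})$. Hence $g_{\mathrm P}\in\cG$ is a maximizer too, and it
is a witness by \eqref{eq:kkt}. By continuity in $t$, equality is therefore
equivalent to $h(W_t)\leqslant1$ for all $t$, where $W_t$ belongs to the Petz
path.

Put $X_t=(\rho^{AB})^{\zeta}(\rho^B)^{-\zeta}$. Then $X_t^\dag W_tX_t=J_t$ and
$X_t^\dag X_t=j_t$. Since $X_t$ is invertible and acts only on $AB$,
\eqref{eq:sdp} shows that $h(W_t)\leqslant1$ if and only if
\begin{equation}
\label{eq:sdpcrit}
\Omega(J_t)\leqslant j_t\otimes Y\qquad\mbox{for some $Y$ with }\tr Y\leqslant1 .
\end{equation}
We have $\tr_AJ_t=\eye^{BR}$ and $\tr_Aj_t=\eye^B$. Tracing out $A$ in
\eqref{eq:sdpcrit} thus gives $(\rho^{B'})^T\leqslant Y$, which forces
$Y=(\rho^{B'})^T$. The two sides of \eqref{eq:sdpcrit} then have the same trace,
so they are equal. Transposing $B'$ gives \eqref{eq:criterion}. Conversely,
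\eqref{eq:criterion} gives \eqref{eq:sdpcrit} with this $Y$.

If $\rho^{BR}$ has operator Schmidt rank $|R|^2$, then \eqref{eq:criterion}
implies $J_0=j_0\otimes\eye^R$. That is,
$\rho^{ABR}=[(\rho^{BR})^{1/2}(\rho^B)^{-1/2}]\cdot\rho^{AB}$. So $\rho^{ABR}$ is
obtained from $\rho^{AB}$ by a cptp map on $B$, and $I(A;R|B)_\rho=0$ by data
processing.

Finally, \eqref{eq:criterion} at $t=0$ is a real-analytic equation on the
connected set of full-rank states. For a classical state it says that
$\sum_rp(a|b,r)p(r|b')=p(a|b)$ for all $a,b,b'$. This fails if
$p(a|b,r)=p(a|r)$ and $A$ is correlated with $B$. Such states of full rank exist
whenever all three dimensions are at least two. So the equation does not hold
identically, and its solutions form a null set.
\end{proof}

We now return to deconstruction. The following variant is modeled on the catalytic
protocol of Berta and Majenz \cite{bm}.

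\begin{definition}[Deconstruction with permuted references]
Let $N\geqslant n$, and let $\chi^{CR^{N-n}}$ be an ancilla obtained from
$(\rho^{BR})^{\otimes(N-n)}$ by a cptp map from $B^{N-n}$ to $C$. Given unitaries
$U_i$ on $A^nB^nC$ and permutations $\pi_i$ of the $N$ copies of $R$,
$i=1,\dots,M$, put
\begin{equation}
\Upsilon\equiv\frac1M\sum_{i=1}^M(U_i\otimes\pi_i)\cdot
\big(\rho^{\otimes n}\otimes\chi\big).
\end{equation}
The {\bf error} is the minimum of
$\|\Upsilon-\cR[(\rho^{BR})^{\otimes N}]\|_1$ over cptp maps $\cR$ from $B^N$ to
$A^nB^nC$. The {\bf cost} is the infimum of $\limsup_n(\log M)/n$ over sequences of
protocols whose error tends to $0$.
\end{definition}

A deconstruction protocol of \cite{bbmw} is such a protocol with $N=n$, by the
triangle inequality. The present problem differs in two ways: copies of $R$ may be
permuted, and no separate condition on disturbance is imposed. The direct part of
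the next theorem is the convex-split argument of \cite{bm}.

\begin{theorem}
\label{thm:decon}
The cost of deconstruction with permuted references is $\Drec$. For a full-rank
state, it is strictly smaller than $I(A;R|B)_\rho$ exactly when
\eqref{eq:criterion} fails.
\end{theorem}
\begin{proof}
Fix $\delta>0$. For the direct part, let $M=\lceil e^{n(\Drec+\delta)}\rceil$ and
$\chi=\bar\tau_n^{\otimes(M-1)}$, so that there are $M$ blocks of $n$ copies. Let
the $i$th operation swap the first block with the $i$th. For each $\varepsilon>0$
and large $n$, there is a state $\tilde\rho$ with
$\|\tilde\rho-\rho^{\otimes n}\|_1\leqslant\varepsilon$ and
$\tilde\rho\leqslant\mu\bar\tau_n$, where $\mu=e^{n\Drec+O(\sqrt n)}$. If $V=0$,
take $\tilde\rho=\rho^{\otimes n}$ and use Step 2 above. If $V>0$, take
$\tilde\rho=yy^\dag/\|y\|_2^2$ with $\lambda$ a large multiple of $\sqrt n$, and
use \eqref{eq:ybound} and \eqref{eq:clt}. In both cases Lemma \ref{lem:tensor}(b)
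replaces $\tau_t^{\otimes n}$ by $\bar\tau_n$.

The convex-split lemma \cite{adj} states that inserting $\tilde\rho$ at a
uniformly random position among $M-1$ copies of $\bar\tau_n$ gives a state whose
relative entropy to $\bar\tau_n^{\otimes M}$ is at most $\log(1+\mu/M)$. Since
$\bar\tau_n^{\otimes M}$ is a recovered state, Pinsker's inequality bounds the
error by $\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, the error tends to
$0$.

For the converse, let $M\leqslant e^{n(\Drec-2\delta)}$. For fixed $\varepsilon$
and large $n$, the proof of Theorem \ref{thm:second} gives a projector $T$ with
$\tr T\rho^{\otimes n}\geqslant1-\varepsilon$ and
$\tr T\sigma\leqslant e^{-n(\Drec-\delta)}$ for all $\sigma\in\cS_n$. Put
$T_i=(U_i\otimes\pi_i)\cdot(T\otimes\eye)$, and let
$\sigma'=\cR[(\rho^{BR})^{\otimes N}]$. On $(\rho^{BR})^{\otimes N}$, a
permutation of $R^N$ has the same effect as a permutation of $B^N$. So undoing
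$U_i\otimes\pi_i$ on $\sigma'$ and tracing out $CR^{N-n}$ gives an element of
$\cS_n$. Hence $\sum_i\tr T_i\sigma'\leqslant e^{-n\delta}$.

Let $\Pi$ be the spectral projector of $\sum_iT_i$ for the eigenvalues that are at
least $\varepsilon$. Then $\tr\Pi\sigma'\leqslant e^{-n\delta}/\varepsilon$ and
$\|(\eye-\Pi)T_i\|\leqslant\sqrt\varepsilon$. For the $i$th state $\Upsilon_i$ in
the mixture $\Upsilon$, we get
\begin{equation}
\|(\eye-\Pi)\Upsilon_i^{1/2}\|_2\leqslant
\|(\eye-\Pi)T_i\|+\|(\eye-T_i)\Upsilon_i^{1/2}\|_2\leqslant2\sqrt\varepsilon .
\end{equation}
So $\tr\Pi\Upsilon\geqslant1-4\varepsilon$. As $\varepsilon$ is arbitrary, the
error tends to $2$. The last claim follows from Theorem \ref{thm:petz}.
\end{proof}

\noindent {\bf Remarks}:
\begin{itemize}
\item Extremal paths can sometimes be written down. Let $p$ and $s$ be
distributions of full support on $\mathbb Z_\ell$, let $q=p*s$ be their
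convolution, and let $\alpha=e^{2\pi i/\ell}$. Suppose that $R$ holds a uniform
classical label $r\in\mathbb Z_\ell$, while $B$ and $A$ hold
$\ket{b_r}=\sum_x\sqrt{p(x)}\,\alpha^{rx}\ket x$ and
$\ket{a_r}=\sum_x\sqrt{s(x)}\,\alpha^{rx}\ket x$. For $s=p$, recovery is cloning.
We have $\ket{a_r}\ket{b_r}=\sum_y\sqrt{q(y)}\,\alpha^{ry}\ket{e_y}$ with
orthonormal vectors $\ket{e_y}$. We claim that
\begin{equation}
\label{eq:example}
\Drec=\min_{\mu,Q}\sum_yq(y)\log\frac{q(y)}{m(y)^2},\qquad
m(y)=\sum_x\sqrt{\mu(y-x)\,Q(y|x)\,p(x)},
\end{equation}
where $\mu$ is a distribution and $Q$ is a stochastic matrix. Moreover, $V$ is the
variance of $\log(q/m^2)$ under $q$ at the optimum.

To see this, take an optimal pair and define a path on the support of $\rho$ by
\begin{equation}
g(z)\ket{a_r}\ket{b_r}\ket r
=\ell^{-z/2}\sum_yq(y)^{(1-z)/2}\,m(y)^z\,\alpha^{ry}\ket{e_y}\ket r .
\end{equation}
Its value and its $V$ are as claimed. The Kraus operators
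$F_v=\sum_x\sqrt{Q(x+v|x)}\ket{e_{x+v}}\bra x$ satisfy
$\sum_v\sqrt{\mu(v)}\,\alpha^{rv}F_v\ket{b_r}=\sum_ym(y)\alpha^{ry}\ket{e_y}$. By
the Cauchy--Schwarz inequality, \eqref{eq:primal} holds for this map followed by
the phases $\ket{e_y}\mapsto[m(y)/\sqrt{q(y)}]^{it}\ket{e_y}$.

Now take any cptp map, with Kraus operators $F'_j$, and put
$Q'(y|x)=\sum_j|\bra{e_y}F'_j\ket x|^2$. Let $\sigma$ be the recovered state.
Averaging over $r$ and using Minkowski's inequality, we get
\begin{equation}
\tr W_t\sigma\leqslant
\sum_v\Big[\sum_x\frac{q(x+v)}{m(x+v)}\sqrt{Q'(x+v|x)\,p(x)}\Big]^2
=\max_{\mu'}\Big[\sum_yq(y)\frac{m'(y)}{m(y)}\Big]^2,
\end{equation}
where $m'$ is formed from $\mu'$ and $Q'$. We may enlarge $Q'$ to a stochastic
matrix. Since $m$ is jointly concave in $(\mu,Q)$, optimality in
\eqref{eq:example} gives $\sum_yq(y)m'(y)/m(y)\leqslant1$. So $g$ is extremal.

\item For a full-rank state, the conservation law \eqref{eq:conserve} says that
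$\tr\rho\,g(z)^{-1}g'(z)$ is constant along an extremal path. For the Petz path,
the derivative of this function at $0$ is
$\frac14\tr\rho\,[\log\rho^{AB},\log\rho^{BR}]$. This is a nonzero multiple of the
modular commutator of \cite{kska}. Hence every full-rank state with a nonzero
modular commutator has $\Drec<I(A;R|B)_\rho$.

\item The proofs of Theorems \ref{thm:formula} and \ref{thm:second} use only three
properties of the compact convex sets of states $\cS_n$. The set $\cS$ contains a
state of full rank, $\cS_n$ contains $\tau^{\otimes n}$ for every $\tau\in\cS$,
and Lemma \ref{lem:tensor}(a) holds. Both theorems therefore hold for every family
with these properties, with $\tau_t\in\cS$ in \eqref{eq:primal} and with $\dim\cS$
in place of $|A|^2|B|^4$. This covers the test of a fixed i.i.d.\ state against an
i.i.d.\ or arbitrarily varying alternative, drawn from a compact convex set that
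contains a state of full rank.
\end{itemize}

\end{document}
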